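\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Uniqueness of the optimal control by convexity]
{Uniqueness by convexity in the optimal control of two-dimensional second
grade fluids with a large cost coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider velocity tracking for a second grade fluid in a smooth, bounded,
simply connected plane domain with a Navier slip condition. The initial
velocity is in $H^3$, and the controls range over a nonempty, bounded, closed,
convex subset of $L^2(0,T;H^1)$. Almeida, Chemetov and Cipriano showed that the
optimal control is unique when the cost coefficient exceeds a threshold
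determined by the data. We give a short proof that uses neither the linearized
nor the adjoint equation: two energy estimates show that above the threshold
the objective functional is strongly convex. For a suitable choice of the
unspecified domain constants, our threshold is at most theirs. It also tends to
zero as the viscosity grows, the other data being fixed.
\end{abstract}

\maketitle

\section{Introduction}

Steering a flow towards a prescribed velocity at moderate expense is a basic
task in the control of fluids. Since the equations of motion are nonlinear, a
quadratic cost need not be a convex function of the applied force, and it is
not clear that there is only one best force. This article deals with that
question for second grade fluids, a viscoelastic model whose mechanical
foundations are described in \cite{RE,DF}.

The equations were solved under a no-slip condition by Cioranescu and Ouazar
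\cite{CO}, and under a Navier slip condition by Busuioc and Ratiu \cite{BR}.
For the slip condition in two dimensions, Arada and Cipriano \cite{AC} proved
that optimal controls exist and satisfy a first-order optimality system. A
stochastic counterpart is given in \cite{CC18}.

Almeida, Chemetov and Cipriano \cite[Theorem 3.3]{ACC} then proved that the
optimal control is unique when the cost coefficient $\lambda$ exceeds a
threshold $2\widehat K\lambda_2^2\lambda_4$, recalled in
Section~\ref{s:comparison}. They compare the optimality systems of two
minimizers. Their proof therefore rests on the theory of \cite{AC}: solvability
of the linearized and adjoint equations in $H^2$, differentiability of the
control-to-state mapping, and a duality formula. The later uniqueness results
for third grade fluids \cite{TC} and for boundary mixing \cite{K} also go
through an adjoint state. So do the global optimality criterion of \cite{ADH}
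for semilinear elliptic equations and the local convexity argument of
\cite{TZZ} for the Burgers equation.

Here we prove the theorem of \cite{ACC}, under the same hypotheses, from the
state equation alone. Because the nonlinearity is quadratic, an average of two
states solves the equation for the averaged control, up to an error that is
quadratic in the difference of the states. One energy estimate bounds this
difference, and a second bounds the effect of the error. The tracking term thus
fails to be convex by at most a multiple of $\|u_2-u_1\|_{L^2}^2$, which the
cost of the control outweighs when $\lambda$ is large. Existence, uniqueness
and second-order coercivity all follow from the resulting inequality. The only
results we import are the solvability of the state equation, which is needed
to pose the problem, and standard linear theory. Every nonlinear estimate is
proved below.

Several ingredients are known. Comparing an average of trajectories with the
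trajectory of the averaged data is the classical way to prove semiconcavity of
value functions \cite{CS}. The $H^3$ bound follows the vorticity argument of
\cite{CO,BR,AC}. Versions of \eqref{Bc} and of Lemma~\ref{l:lip} are Lemma 4.2
and Proposition 4.4 of \cite{AC}, and the use of the projected momentum as an
$H^2$ norm appears in \cite{CC17}. We derive these two estimates without
boundary integrals by writing the nonlinearity with a Lie bracket, as in the
geometric theory of the inviscid equations \cite{MRS}.

Section 2 sets up the problem and proves the estimates for the states.
Section 3 deduces convexity and, for large $\lambda$, uniqueness, and then
compares our threshold with that of \cite{ACC}.

\section{Formulation of the problem and estimates for the state}

Let $\mathcal O\subset\mathbb R^2$ be a bounded, simply connected domain with
smooth boundary $\Gamma$, unit normal $\mathrm n$ and unit tangent $\tau$. For
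$\alpha,\nu,T>0$, the velocity $y$ driven by a force $u$ solves
\begin{equation}\label{state}
\begin{cases}
\partial_t\upsilon(y)-\nu\Delta y+\curl\upsilon(y)\times y+\nabla\pi=u,
\quad \dv y=0 &\text{in } Q=(0,T)\times\mathcal O,\\
y\cdot\mathrm n=0,\quad (\mathrm n\cdot Dy)\cdot\tau=0
 &\text{on }(0,T)\times\Gamma,\\
y(0)=y_0 &\text{in }\mathcal O.
\end{cases}
\end{equation}
Here $\upsilon(y)=y-\alpha\Delta y$, the matrix $Dy$ is the symmetric part of
$\nabla y=(\partial_jy_i)_{ij}$, $\curl v=\partial_1v_2-\partial_2v_1$, and
$q\times y=q\,(-y_2,y_1)$ for a scalar $q$.

We write $(\cdot,\cdot)$ for the scalar product of $L^2=L^2(\mathcal O)$,
$\|\cdot\|_p$ for the norm of $L^p(\mathcal O)$, and $\|\cdot\|_Q$ for the norm
of $L^2(Q)$. Unless stated otherwise, $C$, $C_0$ and $c$ depend only on
$\mathcal O$. Let $H$ be the space of divergence-free $L^2$ fields tangent to
$\Gamma$, let $\mathbb P$ be the orthogonal projection onto $H$, and set
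\begin{gather*}
V=H\cap H^1,\qquad (z,\phi)_V=(z,\phi)+2\alpha(Dz,D\phi),\\
X=\{z\in V\cap H^3:\ (\mathrm n\cdot Dz)\cdot\tau=0\text{ on }\Gamma\}.
\end{gather*}
For $z\in X$ define
\[
\mathbb Az=-\mathbb P\Delta z,\qquad
\sigma z=\mathbb P\upsilon(z)=z+\alpha\mathbb Az .
\]
The projection $\mathbb P$ maps $H^1$ into $V$ and preserves the curl, so
$\sigma z\in V$ and $\curl\sigma z=\curl\upsilon(z)$. Green's formula gives
$(\mathbb Az,\phi)=2(Dz,D\phi)$ for $\phi\in V$. Hence
\begin{equation}\label{green}
(\sigma z,\phi)=(z,\phi)_V,\qquad (\mathbb Az,\sigma z)\ge0,\qquad
\alpha\|\mathbb Az\|_2\le\|\sigma z\|_2 .
\end{equation}

Let $\Pi$ be the $L^2$ projection onto $\mathcal R=\{\rho\in V: D\rho=0\}\subset X$.
This space consists of the rigid rotations if $\mathcal O$ is a disk, and is
$\{0\}$ otherwise, so $\Pi$ matters only for the disk. For $z\in X$ we have
\begin{align}
\|z\|_{H^1}&\le C(\|Dz\|_2+\|\Pi z\|_2),\label{e1}\\
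\|z\|_{H^2}&\le C(\|\mathbb Az\|_2+\|\Pi z\|_2),\label{e2}\\
\|z\|_{H^3}&\le C(\|\curl\mathbb Az\|_2+\|\Pi z\|_2).\label{e3}
\end{align}
The first is Korn's inequality. Since $2\|Dz\|_2^2=(\mathbb Az,z)$, it remains
true with $\mathbb Az$ in place of $Dz$. The other two then follow from the
Stokes estimate $\|z\|_{H^{k+2}}\le C\|z+\mathbb Az\|_{H^k}$, $k=0,1$ (see
\cite{SS} and \cite[Section 3]{CC17}), and from the inequality
$\|v\|_{H^1}\le C\|\curl v\|_2$ for $v\in V$ \cite[Chapter I]{GR}.

We assume throughout that
\begin{equation}\label{data}
\begin{gathered}
y_0\in X,\qquad y_d\in L^2(Q),\\
\mathcal U_{ad}\subset L^2(0,T;H^1)\text{ is nonempty, bounded, closed and convex.}
\end{gathered}
\end{equation}
Put $B(z,y)=\curl\sigma z\times y$. The following result of \cite{BR} is stated
in this form in \cite[Proposition 3.2]{AC}.

\begin{theorem}
For $y_0\in X$ and $u\in L^2(0,T;H^1)$ there is exactly one
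$y=S(u)\in L^\infty(0,T;X)$ with $\partial_ty\in L^2(0,T;V)$ and $y(0)=y_0$ such
that, for almost every $t$,
\[
(\partial_ty,\phi)_V+2\nu(Dy,D\phi)+(B(y,y),\phi)=(u,\phi)
\qquad\forall\phi\in V.
\]
\end{theorem}

Since $\mathbb Ay$ and $B(y,y)$ belong to $L^\infty(0,T;L^2)$ and $V$ is dense
in $H$, it follows from \eqref{green} that $\sigma y\in H^1(0,T;H)$ and
\begin{equation}\label{eq}
\partial_t\sigma y+\nu\mathbb Ay+\mathbb PB(y,y)=\mathbb Pu,\qquad
\sigma y(0)=\sigma y_0 .
\end{equation}
We may therefore test \eqref{eq} with any element of $L^2(0,T;H)$.

Given a cost coefficient $\lambda\ge0$, the control problem is
\[
(\mathcal P)\qquad\text{minimize}\quad
J(u)=\frac12\|S(u)-y_d\|_Q^2+\frac\lambda2\|u\|_Q^2
\quad\text{over }u\in\mathcal U_{ad}.
\]

We begin with the nonlinear term. Note that $(B(z,y),\phi)$ is antisymmetric in
$y$ and $\phi$. In particular, $(B(z,y),y)=0$.

\begin{lemma}
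For $y,z\in X$, $\phi\in V$ and $\rho\in\mathcal R$,
\begin{align}
|(B(z,y),\phi)|&\le C\|\sigma z\|_2\|y\|_{H^2}\|\phi\|_{H^1},\label{Ba}\\
|(B(z,y),\sigma z)|&\le C\|y\|_{H^3}\|\sigma z\|_2^2,\label{Bb}\\
|(B(z,y),z)|&\le C\|y\|_{H^3}\|z\|_V^2\qquad\text{if }\Pi z=0,\label{Bc}\\
(B(z,z),\rho)&=0.\label{Bd}
\end{align}
\end{lemma}

\begin{proof}
Take $v=\sigma z$ in the pointwise identity
$(\curl v\times y)\cdot\phi=(y\cdot\nabla v)\cdot\phi-(\phi\cdot\nabla v)\cdot y$
and integrate by parts. As $y,\phi\in V$, we get
\[
(B(z,y),\phi)=(\sigma z,[\phi,y]),\qquad
[\phi,y]=\phi\cdot\nabla y-y\cdot\nabla\phi .
\]
The embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$ give \eqref{Ba}. For
$\phi=\sigma z$ the term $(\sigma z,y\cdot\nabla\sigma z)$ vanishes, which gives
\eqref{Bb}.

Next, $[z,y]=(-\partial_2f,\partial_1f)$ with $f=z_1y_2-z_2y_1$, and $f=0$ on
$\Gamma$ because both fields are tangent. Thus $[z,y]\in V$, and
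$(B(z,y),z)=(z,[z,y])_V$ by \eqref{green}. On expanding this product, the terms
$(z,y\cdot\nabla z)$ and $(Dz,y\cdot\nabla Dz)$ vanish, leaving
\begin{equation}\label{id}
(B(z,y),z)=(z,(Dy)z)
+2\alpha\bigl(Dz,\ z\cdot\nabla Dy+\nabla y\nabla z-\nabla z\nabla y\bigr).
\end{equation}
The same embeddings bound this by
$C\|y\|_{H^3}(\|z\|_2^2+\alpha\|z\|_{H^1}^2)$, so \eqref{Bc} follows from
\eqref{e1}.

Finally, take $y=\rho$ in \eqref{id}. The matrix $\nabla\rho$ is skew, and skew
$2\times2$ matrices commute. Hence the right-hand side reduces to
$2\alpha(Dz,\nabla\rho\,Dz-Dz\,\nabla\rho)$, which is zero by cyclicity of the
trace. Antisymmetry now gives \eqref{Bd}.
\end{proof}

For $N\ge\|y_0\|_{H^3}$ we introduce the convex set
\[
\mathcal U_N=\bigl\{u\in L^2(0,T;H^1):\
\|y_0\|_{H^3}^2+\|u\|_{L^1(0,T;H^1)}^2\le N^2\bigr\},
\]
and we write $a=1+\alpha^{-1}$.

\begin{lemma}
If $u\in\mathcal U_N$ and $y=S(u)$, then
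\begin{gather}
\Pi y(t)=\Pi y_0+\int_0^t\Pi u\,ds,\label{mom}\\
\|y\|_{L^\infty(0,T;H^3)}\le M:=C_0a^{3/2}N.\label{M}
\end{gather}
\end{lemma}

\begin{proof}
Testing \eqref{eq} with $\rho\in\mathcal R$ and using \eqref{Bd} gives
\eqref{mom}, so $\|\Pi y\|_2\le CN$. Testing with $y$ gives
$\|y\|_V\le\|y_0\|_V+\|u\|_{L^1(0,T;L^2)}\le C(1+\alpha)^{1/2}N$. By \eqref{e1},
$\|y\|_{H^1}\le Ca^{1/2}N$.

Let $q=\curl\sigma y$, so that $\alpha\curl\mathbb Ay=q-\curl y$. The curl of
\eqref{eq} is
\[
\partial_tq+\dv(qy)+\frac\nu\alpha q=\frac\nu\alpha\curl y+\curl u .
\]
The field $y\in L^\infty(0,T;W^{1,\infty})$ is divergence-free and tangent to
$\Gamma$, so its flow consists of measure-preserving bi-Lipschitz maps of
$\mathcal O$. Changing variables by the flow in the weak formulation turns the
equation into a linear ordinary differential equation in $L^2$. Duhamel's
formula and $\int_0^t\frac\nu\alpha e^{-\nu s/\alpha}ds\le1$ then yield
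\[
\|q(t)\|_2\le\|q(0)\|_2+\|\curl y\|_{L^\infty(0,T;L^2)}
+\|\curl u\|_{L^1(0,T;L^2)}\le C(\alpha+a^{1/2})N .
\]
By \eqref{e3}, $\|y\|_{H^3}\le C(1+\alpha^{-1}a^{1/2})N\le Ca^{3/2}N$.
\end{proof}

From now on $\beta=1+aM$, and
\[
f\lesssim g\quad\text{means}\quad f\le Ce^{C\beta T}g .
\]
In particular, $\sqrt T\lesssim1$ and $MT\lesssim1$. In the next two lemmas we
fix $u_1,u_2\in\mathcal U_N$, denote their states by $y_1,y_2$, and put
\[
w=u_2-u_1,\qquad z=y_2-y_1,\qquad \delta=\|w\|_{L^1(0,T;L^2)}\le\sqrt T\,\|w\|_Q .
\]

\begin{lemma}\label{l:lip}
We have
\[
\|\sigma z\|_{L^\infty(0,T;L^2)}\lesssim(1+\alpha MT)\,\delta,\qquad
\|z\|_{L^\infty(0,T;H^2)}\lesssim a\,\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{mom}, $\|\Pi z\|_2\le\delta$. Hence \eqref{green} and \eqref{e2} give
\begin{equation}\label{zH2}
\|z\|_{H^2}\le C(\alpha^{-1}\|\sigma z\|_2+\delta),
\end{equation}
and so $\|B(y_1,z)\|_2\le C(1+\alpha)M\|z\|_\infty\le CaM(\|\sigma z\|_2+\alpha\delta)$.
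The difference of the two state equations is
\[
\partial_t\sigma z+\nu\mathbb Az+\mathbb P\bigl(B(z,y_2)+B(y_1,z)\bigr)=\mathbb Pw,
\qquad \sigma z(0)=0 .
\]
Test it with $\sigma z$. By \eqref{green} and \eqref{Bb},
\[
\frac12\frac d{dt}\|\sigma z\|_2^2
\le\bigl(CaM(\|\sigma z\|_2+\alpha\delta)+\|w\|_2\bigr)\|\sigma z\|_2 .
\]
Gronwall's inequality gives
$\|\sigma z\|_2\le e^{CaMT}\bigl(1+C(1+\alpha)MT\bigr)\delta$, which implies the
first estimate. The second follows from the first and \eqref{zH2}.
\end{proof}

The next lemma takes the place of the adjoint equation. It says that $S$ is
affine along segments up to a quadratic error.

\begin{lemma}\label{l:key}
For $\theta\in[0,1]$ let $u^\theta=(1-\theta)u_1+\theta u_2$ and
$y^\theta=(1-\theta)y_1+\theta y_2$. Then
\[
\|S(u^\theta)-y^\theta\|_Q\lesssim
\theta(1-\theta)\,\frac{a(1+\alpha MT)}{\alpha+\nu}\,\delta^2 .
\]
\end{lemma}

\begin{proof}
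Put $y=S(u^\theta)$ and $r=y-y^\theta$. Since $u^\theta\in\mathcal U_N$, the
state $y$ obeys \eqref{M}. By \eqref{mom}, $\Pi r=0$, so
$\|r\|_{H^1}\le C\|Dr\|_2$. Bilinearity gives
\[
(1-\theta)B(y_1,y_1)+\theta B(y_2,y_2)
=B(y^\theta,y^\theta)+\theta(1-\theta)B(z,z).
\]
Subtracting the averaged equations of $y_1,y_2$ from the equation of $y$, we
find $r(0)=0$ and
\[
\partial_t\sigma r+\nu\mathbb Ar+\mathbb P\bigl(B(r,y)+B(y^\theta,r)\bigr)
=\theta(1-\theta)\,\mathbb PB(z,z).
\]
Test this with $r$. Using $(B(y^\theta,r),r)=0$, \eqref{Bc} and \eqref{Ba}, we
obtain
\[
\frac12\frac d{dt}\|r\|_V^2+2\nu\|Dr\|_2^2\le CM\|r\|_V^2+g\|Dr\|_2,
\]
where $g=C\theta(1-\theta)\|\sigma z\|_{L^\infty(0,T;L^2)}\|z\|_{L^\infty(0,T;H^2)}$.
Add $2\alpha\|Dr\|_2^2\le\|r\|_V^2$ and apply Young's inequality:
\[
\frac12\frac d{dt}\|r\|_V^2+(\alpha+\nu)\|Dr\|_2^2
\le(1+CM)\|r\|_V^2+\frac{g^2}{4(\alpha+\nu)} .
\]
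By Gronwall's inequality, $\|r\|_Q\le C\|Dr\|_Q\lesssim g/(\alpha+\nu)$. It
remains to bound $g$ by Lemma~\ref{l:lip}.
\end{proof}

\section{Convexity and uniqueness for the control problem $(\mathcal P)$}

We first turn Lemma~\ref{l:key} into a convexity inequality for $J$. Then we
solve $(\mathcal P)$ for large $\lambda$, and check that the range of $\lambda$
considered in \cite{ACC} is covered.

\subsection{Strong convexity and the second-order condition}

\begin{theorem}\label{t:convex}
Let $y_0\in X$ and $y_d\in L^2(Q)$. There is $c>0$, depending only on
$\mathcal O$, such that with
\begin{equation}\label{threshold}
\lambda_*(N)=c\,Te^{c\beta T}\,\frac{a(1+\alpha MT)}{\alpha+\nu}\,
\bigl(M+\|y_d\|_Q\bigr)
\end{equation}
we have, for all $u_1,u_2\in\mathcal U_N$ and $\theta\in[0,1]$,
\begin{equation}\label{convex}
J(u^\theta)\le(1-\theta)J(u_1)+\theta J(u_2)
-\frac{\lambda-\lambda_*(N)}2\,\theta(1-\theta)\|u_2-u_1\|_Q^2 .
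\end{equation}
\end{theorem}

\begin{proof}
Let $y=S(u^\theta)$. By \eqref{M}, $\|y-y_d\|_Q\lesssim M+\|y_d\|_Q$. The
convexity of the squared norm, Lemma~\ref{l:key} and
$\delta^2\le T\|w\|_Q^2$ give, for $c$ large enough,
\begin{align*}
\|y-y_d\|_Q^2
&\le\|y^\theta-y_d\|_Q^2+2\|y-y_d\|_Q\|y-y^\theta\|_Q\\
&\le(1-\theta)\|y_1-y_d\|_Q^2+\theta\|y_2-y_d\|_Q^2
+\lambda_*(N)\,\theta(1-\theta)\|w\|_Q^2 .
\end{align*}
Add $\lambda$ times the identity
\[
\|u^\theta\|_Q^2=(1-\theta)\|u_1\|_Q^2+\theta\|u_2\|_Q^2-\theta(1-\theta)\|w\|_Q^2
\]
and divide by two.
\end{proof}

For the rest of the article, $N$ is the least number with
$\mathcal U_{ad}\subset\mathcal U_N$, and $\lambda_*=\lambda_*(N)$.

When $\lambda>\lambda_*$, the theorem gives second-order coercivity at every
admissible control and in every direction. Indeed, let $u\in\mathcal U_{ad}$ and
$h\in L^2(0,T;H^1)$. For any $N'>N$, the controls $u\pm\varepsilon h$ lie in
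$\mathcal U_{N'}$ when $\varepsilon$ is small. Taking $\theta=\frac12$ in
\eqref{convex} and letting $\varepsilon\to0$, then $N'\to N$, we get
\begin{equation}\label{second}
\liminf_{\varepsilon\to0}
\frac{J(u+\varepsilon h)-2J(u)+J(u-\varepsilon h)}{\varepsilon^2}
\ge(\lambda-\lambda_*)\|h\|_Q^2 .
\end{equation}
The left-hand side equals $J''(u)[h,h]$ whenever this derivative exists.

\subsection{Existence and global uniqueness of the optimal control}

Call $u\in\mathcal U_{ad}$ \emph{stationary} if
\begin{equation}\label{stat}
\limsup_{\theta\downarrow0}\frac{J(u+\theta(\Psi-u))-J(u)}\theta\ge0
\qquad\forall\Psi\in\mathcal U_{ad}.
\end{equation}
Every local minimizer is stationary.

\begin{theorem}\label{t:main}
Assume \eqref{data} and $\lambda>\lambda_*$. Then $(\mathcal P)$ has exactly one
global solution, and this solution is the only stationary control.
\end{theorem}

\begin{proof}
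Let $\mu=\lambda-\lambda_*$ and let $(u_n)$ be a minimizing sequence. By
\eqref{convex} with $\theta=\frac12$,
\[
\frac\mu8\|u_n-u_k\|_Q^2\le\frac{J(u_n)+J(u_k)}2-\inf_{\mathcal U_{ad}}J
\longrightarrow0 .
\]
So $u_n$ converges in $L^2(Q)$ to some $u^*$. The limit is admissible because
$\mathcal U_{ad}$ is weakly compact in $L^2(0,T;H^1)$. By Lemma~\ref{l:lip},
$J(u_n)\to J(u^*)$. Hence $u^*$ is a global solution.

Now let $u$ be stationary. Apply \eqref{convex} to $u$ and $u^*$, subtract
$J(u)$, divide by $\theta$ and let $\theta\downarrow0$. This gives
\[
\frac\mu2\|u^*-u\|_Q^2\le J(u^*)-J(u)\le0,
\]
so $u=u^*$. In particular, there is no other global solution.
\end{proof}

\subsection{Comparison of the thresholds}\label{s:comparison}

The threshold of \cite{ACC} involves positive constants
$K,\widetilde K,\widehat K,C_1,C_2,C_4$, which are specified there only as
depending on $\mathcal O$. It also involves a quantity $\lambda_1$, whose
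supremum over $\mathcal U_{ad}$ is $(1+4K\widehat\alpha)^{1/2}N$, where
$\widehat\alpha=\max\{2\alpha,(2\alpha)^{-1}\}$. With this value of $\lambda_1$
and $m=C_1\lambda_1/\alpha$, the definitions in \cite{ACC} read
\begin{align*}
\lambda_2^2&=\widetilde K\Bigl[(1+C_2Tam)\,e^{C_2T(1+(1+\alpha)m)}
+(\alpha\nu)^{-1}\Bigr],\\
\lambda_4^2&=2\widetilde K\Bigl[\bigl(1+C_4Tam\,e^{C_4Tam}\bigr)
e^{C_4T(1+(1+\alpha)m)}\\
&\hspace{8em}+(\alpha\nu)^{-1}e^{C_4T(1+\alpha)^2m}\Bigr]
\bigl(m^2+\|y_d\|_Q^2\bigr).
\end{align*}
The constant $C_4$ comes from an upper bound for the adjoint state, and that
bound stays valid when $C_4$ is increased. The following statement therefore
recovers \cite[Theorem 3.3]{ACC}.

\begin{corollary}
Fix any positive $K,\widetilde K,\widehat K,C_1,C_2$. If $C_4$ is large enough,
depending only on these numbers and on $\mathcal O$, then
\[
\lambda_*\le2\widehat K\lambda_2^2\lambda_4
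\]
for all $\alpha,\nu,T>0$ and all data satisfying \eqref{data}. Consequently,
$(\mathcal P)$ has a unique global solution for every
$\lambda>2\widehat K\lambda_2^2\lambda_4$.
\end{corollary}

\begin{proof}
In this proof $C$ may also depend on $K$ and $C_1$. Put
\[
\gamma=1+(1+\alpha)am,\qquad
E=\bigl(1+(\alpha\nu)^{-1}\bigr)\bigl(m+\|y_d\|_Q\bigr),\qquad
\eta=2\widehat K\widetilde K^{3/2}.
\]
Clearly $\lambda_2^2\ge\widetilde K(1+(\alpha\nu)^{-1})$. From $1+xe^x\ge e^x$
and $a+1+\alpha=(1+\alpha)a$ we get
$\lambda_4^2\ge\widetilde Ke^{C_4\gamma T}(m+\|y_d\|_Q)^2$. Thus
\[
2\widehat K\lambda_2^2\lambda_4\ge\eta\,e^{C_4\gamma T/2}E .
\]
On the other hand, $(1+\alpha)^2/\alpha\le5\widehat\alpha$ gives
$M\le C(1+\alpha)^{1/2}m$. Hence $\beta\le C\gamma$ and, as
$\alpha m\le\gamma$,
\[
(1+\alpha MT)(M+\|y_d\|_Q)\le C(1+\alpha)e^{\gamma T}(m+\|y_d\|_Q).
\]
Moreover,
\[
\frac{(1+\alpha)a}{\alpha+\nu}\le\frac{2(\alpha^2+1)}{\alpha(\alpha+\nu)}
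\le2\bigl(1+(\alpha\nu)^{-1}\bigr).
\]
Inserting these bounds in \eqref{threshold} and using
$CT\le\eta e^{CT/\eta}$, we obtain
\[
\lambda_*\le CTe^{C\gamma T}E\le\eta\,e^{C(1+1/\eta)\gamma T}E .
\]
So any $C_4\ge2C(1+1/\eta)$ will do, and Theorem~\ref{t:main} applies.
\end{proof}

We close with three remarks, none of which is used above.

First, by \cite[Propositions 4.5 and 5.5]{AC}, the limit in \eqref{stat} equals
$\int_0^T(\lambda u+p,\Psi-u)\,dt$, where $p$ is the adjoint state. So for
$\lambda>\lambda_*$, Theorem~\ref{t:main} also gives uniqueness for the
first-order optimality system.

Second, the corollary uses $\lambda_2$ only through the bound
$\lambda_2^2\ge\widetilde K(1+(\alpha\nu)^{-1})$. The constant $\lambda_3$
obtained in the proof of \cite[Lemma 2.4]{ACC} satisfies the same bound. With
that constant, \eqref{second} gives the coercivity asserted in
\cite[Theorem 3.2]{ACC} for $\lambda>2\widehat K\lambda_3^2\lambda_4$. The
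statement of that lemma prints a product where its proof yields a sum, and we
make no claim about the printed expression.

Third, $M$ and $\beta$ do not depend on $\nu$, so $\lambda_*\to0$ as
$\nu\to\infty$. For fixed $\alpha$, $T$, $\lambda>0$ and data \eqref{data} of
any size, the optimal control is therefore unique once the viscosity is large
enough.

\end{document}
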